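# Delayed Impact of Rank-Based Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies and estimation-of-distribution algorithms rank a sample of candidates and move a search distribution toward the better ones. The main guarantee of progress on arbitrary objectives covers truncation selection in an infinite population, where a quantile of the objective never gets worse. It leaves open whether any such guarantee holds for the graded weights used in practice, or for a fixed finite population.

We show that none does. For every monotone weighting other than truncation, there is a smooth objective on which the information-geometric optimization flow of a fixed-variance Gaussian moves downhill forever, from every starting point. Moreover, every such weighting is *universal*, even if it has only two cutoffs. In any dimension, a uniformly small perturbation of any smooth objective makes a narrow Gaussian follow any prescribed vector field on a compact set, to any accuracy. Finite populations are always on the harmful side of this dichotomy, and covariance adaptation does not prevent unbounded decline.

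The proofs adapt the outcome curve, which Liu, Dean, Rolf, Simchowitz and Hardt introduced to study the delayed impact of fairness criteria.

## 1 Introduction

Many black-box optimizers see the objective only through ranks. They draw candidates from a distribution, weight them by their position in the sample, and shift the distribution toward the heavily weighted ones. CMA-ES [9], natural evolution strategies [18], the evolution strategy of Salimans et al. [15] and the compact genetic algorithm [10] all work this way. Information-geometric optimization (IGO) [13] models their common update as a single differential equation.

A rank is relative to the current population, and every update changes that population. Each step therefore improves a different criterion, and it is unclear that the steps add up to progress. They do for *truncation*, which gives equal weight to a fixed top fraction: the score needed to enter that fraction never falls [13, 2]. Practical algorithms, however, grade their weights by rank and use finite samples.

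In this work, we determine which weightings protect a population from long-run decline, and what the other weightings can do to it.

Our running example is a Gaussian population with fixed variance. Compare a rule that keeps the top half with one that also gives a bonus to the top quarter. Both prefer higher scores, and both are invariant under increasing transformations of the objective. Does the second rule also improve some quantile, or some other summary of the scores? Can its whole population become worse? Is there any restriction on where it can go?

### 1.1 Contributions

We describe a threshold policy by its selection rate, and record its one-step effect on the population in an *outcome curve*. Every monotone weighting is a mixture of threshold policies, so its effect is an average of this curve. The long-run behavior depends on whether the mixture contains one rate or several.

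1. Truncation is the only weighting with an improvement guarantee (Corollary 3.3). Every other weighting drives the scores to $-\infty$, from every initialization, on an objective that is linear plus periodic (Theorem 3.2).
2. Every other weighting can approximate any continuous vector field on a compact set, in any dimension, on an objective uniformly close to any given smooth one (Theorem 3.4).
3. The harm persists beyond the running example.
   - With a finite population, every rank rule can decline almost surely at every step size. This includes keeping the best $k$ of $n$ candidates (Proposition 4.1).
   - The flow underlying rank-$\mu$ CMA-ES and xNES can diverge on a cost within constant factors of $1+x^2$ (Proposition 4.2).
   - Universality also holds on bit strings (Proposition 4.3).

### 1.2 Related work

Liu et al. [12] study how one round of selection changes a population of credit scores. We take from them the indexing of threshold policies by selection rate, the outcome curve, and the comparison of rules by their positions on that curve. They do not consider optimization algorithms.

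Ollivier et al. [13] prove quantile improvement for the IGO flow with truncation. Akimoto and Ollivier [2] extend it to finite step sizes and to large populations, noting that truncation differs from the weights originally used in population-based incremental learning (PBIL). Guilmeau et al. [8] extend quantile improvement to further search distributions. Convergence results that allow other weights restrict the objective, for example to increasing transforms of convex quadratics [1]. Kimura and Akimoto [11] analyze discrete-time IGO with truncation. To our knowledge, no earlier work decides whether other weightings have a guarantee on arbitrary objectives.

In reinforcement learning, Davis and Recht [4] show that group-relative updates ascend an objective when rewards are binary. Patel et al. [14] find nonzero curl with three reward values, and Gao et al. [7] find a rotational component when rewards depend on the group. Curl does not decide our question, since the truncation update generally has nonzero curl and is nevertheless harmless.

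Several ingredients are classical. Rank comparisons between distributions can be nontransitive [17]. The link between non-integrable preferences and sequences of local improvements that end in a loss is familiar from consumer theory [16]. Proposition 6.1 is an instance of Darboux's normal form for contact forms. The passage to arbitrary dimension uses the holonomic approximation theorem of Eliashberg and Mishachev [6]. Analogous universality theorems hold for excess demand functions [5] and for learning in games [3]. Those models have competing agents, whereas ours has one learner and one fixed objective.

### 1.3 Discussion

The mechanism can be described informally with two cutoffs. Each cutoff favors changes that raise its own quantile, with a strength equal to the density of scores there. Suppose the upper quantile rises by $1$ and the lower falls by $2$, while the density at the upper is three times that at the lower. The rule favors this change. Now exchange the densities and make the corresponding change in favor of the lower quantile. The rule favors this too, and both quantiles have fallen by $1$.

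Our results are worst-case. The perturbations are small in value but not in slope, they oscillate below the scale of the search distribution, and the resulting motion may be slow. We do not treat elitist algorithms or the evolution paths of the full CMA-ES.

## 2 Problem Setting

A *population* is a distribution $P_\theta$ with density $p_\theta$. An individual $X\sim P_\theta$ receives the *score* $Y=f(X)$, and higher scores are better. Let $\pi_\theta$ be the law of $Y$, and let $S_\theta(y)=P_\theta(Y>y)$. The *rank* of the individual, with ties broken at random, is
$$R=S_\theta(Y)+U\,\pi_\theta(\{Y\}),$$
where $U$ is an independent uniform variable on $[0,1]$. The rank is uniform on $[0,1]$, and small ranks are good.

A *weighting* is a non-increasing function $w:[0,1]\to\mathbb R$ that is not almost everywhere constant. Write $h_\theta=\nabla_\theta\log p_\theta$, and let $I(\theta)=\mathbb E[h_\theta h_\theta^\top]$ be the Fisher information. The *drift* and the *IGO flow* [13] are
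$$V(\theta)=\mathbb E\,[w(R)\,h_\theta(X)],\qquad \dot\theta=I(\theta)^{-1}V(\theta). \tag{1}$$
A *trajectory* is any $C^1$ solution of (1). We work with the following three families.

**Example 2.1 (Fixed variance).** Let $P_m=N(m,\sigma^2\mathrm{Id})$ on $\mathbb R^d$. Then $\dot m=\sigma^2V(m)$. This family is used in [15].

**Example 2.2 (Adapted variance).** Let $P_{m,C}=N(m,C)$ on $\mathbb R$. Then $\dot m=CV_m$ and $\dot C=2C^2V_C$, where $V_m$ and $V_C$ are the coordinates of $V$. This is the flow of pure rank-$\mu$ CMA-ES and of xNES [13].

**Example 2.3 (Bit strings).** Let $P_\theta$ have independent bits with means $\theta_i\in(0,1)$. Then $\dot\theta_i=\theta_i(1-\theta_i)V_i$. This is the flow of PBIL and of the compact genetic algorithm.

### 2.1 The Outcome Curve

A *threshold policy* $\tau$ selects every score above a cutoff, no score below it, and the cutoff itself with some probability. The threshold policy with selection rate $\beta$ selects exactly when $R\le\beta$.

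**Definition 2.1 (Outcome curve).** The outcome curve at $\theta$ is
$$\Gamma_\theta(\beta)=\mathbb E\,[h_\theta(X)\,\mathbf 1\{R\le\beta\}],\qquad \beta\in[0,1].$$

This is the curve of [12] when the effect of selecting score $y$ is $\Delta(y)=\mathbb E[h_\theta(X)\mid Y=y]$. It vanishes at both ends, because $\mathbb E h_\theta=0$.

Suppose $\theta$ is scalar and $\Delta$ is increasing, as assumed in [12]. Then the curve is concave and hence nonnegative, so all selection rates push in the same direction. We are concerned with what happens when they disagree.

### 2.2 Weightings and Selection Rates

For almost every $u$, we can write $w(u)=w(1^-)+\nu([u,1))$, where $\nu$ is a nonzero finite measure on $(0,1)$. Scaling $w$ only rescales time, so we take $\nu$ to be a probability measure. By Fubini's theorem,
$$V(\theta)=\int\Gamma_\theta(\beta)\,\nu(d\beta). \tag{2}$$

**Definition 2.2 (Truncation).** A weighting is a *truncation* if $\nu$ is a point mass.

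## 3 Results

We first recall the guarantee for truncation, which is due to Ollivier et al. [13]. Section 5 gives a short proof of the form we need.

**Proposition 3.1 (Truncation does not cause decline).** *Let $\nu$ be the point mass at $\beta$, and let $f$ be measurable. If $P_{\theta_t}(Y\ge y)\ge\beta$ at some time on a trajectory, then the same holds at all later times.*

Our negative results need only the following assumption. They are proved in Section 6.

**Assumption 1.** The weighting is not a truncation.

### 3.1 Improvement and Decline

**Theorem 3.2 (Every other weighting can cause unbounded decline).** *Under Assumption 1, for every $\sigma>0$ there is a smooth $f:\mathbb R\to\mathbb R$, with $f(x)+x$ periodic, such that the drift of $N(m,\sigma^2)$ satisfies*
$$\inf_{m\in\mathbb R}V(m)>0.$$
*On every trajectory, the mean score and every quantile of the scores therefore tend to $-\infty$ at a linear rate.*

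The flow never stalls on this objective. After each period, the score distribution is an exact copy of the earlier one, translated downward. This rules out any other summary of the scores as a substitute for the quantile.

**Corollary 3.3 (Only truncation has a guarantee).** *For a weighting $w$, the following are equivalent.*

*(a) $w$ is a truncation.*

*(b) There is a real functional of the score distribution that strictly increases under upward translation and is non-decreasing along every trajectory, for every objective.*

### 3.2 Comparing One Cutoff with Several

Truncation tolerates small errors in the objective. In Example 2.1, suppose that $f_0$ is $L$-Lipschitz and $|f-f_0|\le\varepsilon$. Let $Z$ be a standard Gaussian vector, and choose $\rho$ with $\Pr(|Z|>\rho)<\min(\beta,1-\beta)$. Proposition 3.1 applies to $y=f_0(m_0)-\varepsilon-L\sigma\rho$. The set $\{f\ge y\}$ thus always meets the ball of radius $\sigma\rho$ around $m_t$, which gives
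$$f_0(m_t)\ge f_0(m_0)-2\varepsilon-2L\sigma\rho\qquad\text{for all }t\ge0.$$
With a second cutoff, errors of the same size can dictate the entire motion.

**Theorem 3.4 (Every other weighting is universal).** *Suppose Assumption 1 holds. Let $K\subset\mathbb R^d$ be compact, let $f_0\in C^\infty(\mathbb R^d)$, let $v:K\to\mathbb R^d$ be continuous, and let $\varepsilon>0$. There are $\lambda,\sigma_0>0$ such that, for each $\sigma\in(0,\sigma_0]$, some $f\in C^\infty(\mathbb R^d)$ satisfies*
$$\sup_{\mathbb R^d}|f-f_0|\le\varepsilon\qquad\text{and}\qquad\sup_{m\in K}|\lambda V(m)-v(m)|\le\varepsilon,$$
*where $V$ is the drift of $N(m,\sigma^2\mathrm{Id})$ on $f$.*

The constant $\lambda$ only changes the unit of time. Taking $v=-\nabla f_0$ turns the maximizer into an approximate gradient descent.

For a cycling example, take $d=2$, $f_0(x)=-|x|^2$, $K=\{1/2\le|m|\le2\}$ and $v(m)=(1-|m|^2)m+(-m_2,m_1)$. When $\varepsilon\le1/4$, the drift points into $K$ on its boundary and has a positive angular component throughout. Every trajectory that starts in $K$ circles the origin forever.

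## 4 Relaxations of the Basic Model

The results in this section are proved in Appendix B.

### 4.1 Finite populations

An implementation draws $n\ge2$ candidates, sorts them as $X_{(1)},\dots,X_{(n)}$ from best to worst, and applies weights $w_1\ge\dots\ge w_n$ with $w_1>w_n$. The cutoff of a sample is random, so even keeping the best $k$ mixes many selection rates.

**Proposition 4.1 (Finite populations have no guarantee).** *The expectation of $\sum_iw_ih_\theta(X_{(i)})$ is the drift of a weighting that satisfies Assumption 1. Moreover, for every $\sigma>0$ there is a smooth $f$, with $f(x)+x$ periodic, for which the algorithm*
$$m_{t+1}=m_t+\alpha\sum_{i=1}^nw_i\,(X_{(i)}-m_t),\qquad X_1,\dots,X_n\overset{\text{iid}}\sim N(m_t,\sigma^2),$$
*satisfies $\limsup_t f(m_t)/t<0$ almost surely, for every $m_0$ and every $\alpha>0$.*

This is consistent with large-sample guarantees, which fix the objective before choosing $n$.

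### 4.2 Covariance adaptation

An algorithm that adapts its variance might escape by widening or narrowing its search. The next result shows that it need not. We state it for a cost $\ell$ to be minimized, so that the score is $-\ell$.

**Proposition 4.2 (Adaptation does not prevent decline).** *Under Assumption 1, there are constants $L,m_*>1$ and a smooth cost with*
$$L^{-1}(1+x^2)\le\ell(x)\le L(1+x^2)$$
*such that every trajectory of Example 2.2 with $m_0>m_*$ and $m_0^{-2}<C_0<1$ has $m_t\to\infty$ and $C_t<1$. In particular, the cost tends to infinity in probability.*

### 4.3 Bit strings

Consider strings made of $d$ blocks of $N$ bits and some auxiliary bits, and let $\bar x\in[0,1]^d$ be the vector of block averages. For $p\in(0,1)^d$, let $\theta(p)$ give mean $p_j$ to each bit of block $j$ and mean $1/2$ to each auxiliary bit.

**Proposition 4.3 (Universality on bit strings).** *Suppose Assumption 1 holds. Let $K,f_0,v,\varepsilon$ be as in Theorem 3.4, with $K\subset(0,1)^d$. There are $\lambda>0$ and an objective on such strings, with $|f(x)-f_0(\bar x)|\le\varepsilon$, whose IGO vector field is tangent to the set $\{\theta(p)\}$ and satisfies $|\lambda\dot p-v(p)|\le\varepsilon$ for $p\in K$.*

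For example, take $d=1$, $f_0(p)=p$ and $v=-1$. A small perturbation of the fraction of ones then carries the uniform population as close as we like to all zeros on the block.

## 5 Outcome Curves of Threshold Policies

We begin with three properties of outcome curves. They also hold when the score depends on independent noise. Write $(a,b)_\theta=a^\top I(\theta)^{-1}b$, with norm $\|\cdot\|_\theta$.

**Lemma 5.1.**

*(a) For every fixed threshold policy $\tau$, we have $\Gamma_\theta(\mathbb E_\theta\tau(Y))=\nabla_\theta\mathbb E_\theta\tau(Y)$.*

*(b) $\|\Gamma_\theta(\beta)-\Gamma_\theta(\beta')\|_\theta^2\le|\beta-\beta'|$.*

*(c) Let a second objective have outcome curve $\bar\Gamma_\theta$ and a tail function $\bar S_\theta(y)$ that is continuous in $y$. For each coordinate $j$,*
$$\sup_\beta|\Gamma_{\theta,j}-\bar\Gamma_{\theta,j}|\le\sup_y\Big(|\partial_{\theta_j}S_\theta-\partial_{\theta_j}\bar S_\theta|+\sqrt{I_{jj}\,|S_\theta-\bar S_\theta|}\Big).$$

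*Proof.* Both sides of (a) equal $\mathbb E[h_\theta(X)\tau(Y)]$.

The left side of (b) is the squared $L^2$ norm of the projection of $\mathbf 1\{R\le\beta\}-\mathbf 1\{R\le\beta'\}$ onto the span of the coordinates of $h_\theta$. Before projection, the squared norm is $|\beta-\beta'|$.

For (c), given $\beta\in(0,1)$, choose $y$ with $\bar S_\theta(y)=\beta$. By (a), $\bar\Gamma_\theta(\beta)=\nabla\bar S_\theta(y)$ and $\Gamma_\theta(S_\theta(y))=\nabla S_\theta(y)$. By Cauchy–Schwarz, $|\Gamma_{\theta,j}(\beta)-\Gamma_{\theta,j}(S_\theta(y))|^2\le I_{jj}|\beta-S_\theta(y)|$. ∎

Applying (a) and (b) to the policy that has rate $\beta$ at $\theta_0$ shows that $\Gamma_\theta(\beta)$ is continuous at $\theta_0$. Hence $V$ is continuous, and trajectories exist locally.

*Proof of Proposition 3.1.* Let $r(t)=P_{\theta_t}(Y\ge y)$. By Lemma 5.1 and the inequality $(a,b)_\theta\ge-\frac14\|a-b\|_\theta^2$,
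$$\dot r=\big(\Gamma_\theta(r),\Gamma_\theta(\beta)\big)_\theta\ge-\tfrac14|r-\beta|.$$
By Grönwall's inequality, $\beta-r$ cannot pass from zero to a positive value. ∎

### 5.1 Quantiles and Local Outcome Curves

We will first design objectives with bounded noise and then remove the noise. Fix a $C^\infty$ distribution function $G$ whose density $g$ is positive on $(0,1)$ and zero elsewhere. Let $\xi\sim G$. For $\beta\in[0,1]$, define $z_\beta\in[0,1]$ by $1-G(z_\beta)=\beta$.

**Definition 5.1 (Noisy objective).** A noisy objective is a smooth $F:\mathbb R^d\times\mathbb R\to\mathbb R$ with $\inf\partial_zF>0$ and $\sup|\nabla_xF|<\infty$. It gives the point $x$ the score $F(x,\xi)$. Its *local tail*, *local outcome curve* and *local drift* are
$$s(x,y)=\Pr(F(x,\xi)>y),\qquad\Omega(x,\beta)=g(z_\beta)\frac{\nabla_xF(x,z_\beta)}{\partial_zF(x,z_\beta)},\qquad V_0(x)=\int\Omega(x,\beta)\,\nu(d\beta).$$

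Let $\zeta(x,y)$ solve $F(x,\zeta)=y$. Then $s=1-G(\zeta)$, and $\nabla_x\zeta=-\nabla_xF/\partial_zF$ is bounded. It follows that
$$\nabla_xs(x,y)=\Omega\big(x,s(x,y)\big), \tag{3}$$
where both sides vanish if $\zeta\notin(0,1)$.

**Lemma 5.2 (Narrow populations see the local curve).** *Suppose $\Omega$ is bounded and uniformly continuous. Let $\bar\Gamma_m$ be the outcome curve of $F$ under $N(m,\sigma^2\mathrm{Id})$. Then $\sup_{m,\beta}|\bar\Gamma_m(\beta)-\Omega(m,\beta)|\to0$ as $\sigma\to0$.*

*Proof.* Write $X=m+\sigma Z$. The tail $\bar S_m(y)=\mathbb E\,s(X,y)$ is continuous in $y$, so for $\beta\in(0,1)$ we can choose $y$ with $\bar S_m(y)=\beta$. By Lemma 5.1(a) and (3),
$$\bar\Gamma_m(\beta)=\mathbb E\,\Omega\big(X,s(X,y)\big).$$
By (3), $s(\cdot,y)$ is Lipschitz with constant $\sup|\Omega|$. Hence $|s(X,y)-\beta|\le\sigma(|Z|+\sqrt d)\sup|\Omega|$. Uniform continuity and bounded convergence finish the proof. ∎

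The next lemma, proved in Appendix A, replaces the noise by a rapid oscillation.

**Lemma 5.3 (Removing the noise).** *Let $F$ be a noisy objective, and let $\eta:\mathbb R\to(0,\infty)$ be continuous. There is a smooth $\omega:\mathbb R\to[0,1]$ such that $f(x)=F(x,\omega(x_1))$ satisfies*
$$\Big|\int\big(\mathbf 1\{f(x)>y\}-s(x,y)\big)\chi(x)\,dx\Big|\le\int\eta(x_1)\big(|\chi|+|\partial_1\chi|\big)\,dx$$
*for every $y$ and every Schwartz function $\chi$. If $\eta$ is constant, $\omega$ can be taken $1$-periodic.*

Fix $\sigma$ and take $\eta$ constant. Apply the lemma with $\chi$ equal to the Gaussian density and to its derivatives in $m$. Lemma 5.1(c) then gives
$$\sup_{m,\beta}|\Gamma_m(\beta)-\bar\Gamma_m(\beta)|\to0\qquad\text{as }\eta\to0, \tag{4}$$
where $\Gamma$ belongs to $f$ and $\bar\Gamma$ to $F$.

## 6 Proofs of Main Theorems

### 6.1 A Normal Form for the Drift

Let $\gamma=\int g(z_\beta)\,\nu(d\beta)>0$. For a function $q$ of $z$, define the average
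$$\langle q\rangle=\gamma^{-1}\int q(z_\beta)\,g(z_\beta)\,\nu(d\beta).$$
Then $V_0=\gamma\langle\nabla_xF/\partial_zF\rangle$. We vary the location, spread and skew of the noise, in coordinates that make this drift explicit. This is the only step that uses Assumption 1.

**Proposition 6.1 (Normal form).** *Under Assumption 1, there are $r>0$ and smooth functions $\Phi(A,B,z)$ and $\mu(A,B)>0$, defined for $|A|,|B|\le r$ and $z\in\mathbb R$, with the following properties.*

*(a) $\mu(0,0)=1$, and $|\Phi|\le2$ for $z\in[0,1]$.*

*(b) Let $\delta>0$. Let $A,B:\mathbb R^d\to[-r,r]$ and $c:\mathbb R^d\to\mathbb R$ be smooth with bounded gradients. Then $F(x,z)=c(x)+\delta\,\Phi(A(x),B(x),z)$ is a noisy objective, and*
$$V_0=\frac{\gamma\,\mu(A,B)}{\delta}\,\big(\nabla c+\delta A\nabla B\big). \tag{5}$$

*Proof.* On $[0,1]$, put $\varphi(z)=z-\langle z\rangle$ and $\psi=\varphi^2-\langle\varphi^2\rangle$. Extend both to smooth compactly supported functions on $\mathbb R$. We have $\langle\varphi\rangle=\langle\psi\rangle=0$. Since $\nu$ is not a point mass, $\langle\varphi^2\rangle>0$.

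For $(a,b)$ near the origin, $D=1+a\varphi'+b\psi'$ is at least $1/2$ on $\mathbb R$. Define
$$M_0=\langle1/D\rangle,\qquad M_1=\frac{\langle\varphi/D\rangle}{M_0},\qquad M_2=\frac{\langle\psi/D\rangle}{M_0},\qquad H(a,b)=\int_0^aM_1(t,b)\,dt,$$
and set
$$\Psi(a,b,z)=z+a\varphi(z)+b\psi(z)-H(a,b).$$
Then $\partial_z\Psi=D$. With $\mathcal A=M_2-\partial_bH$, we have
$$\langle\partial_a\Psi/D\rangle=0,\qquad\langle\partial_b\Psi/D\rangle=M_0\,\mathcal A. \tag{6}$$
At the origin, $M_0=1$, $\mathcal A=0$, and
$$\partial_a\mathcal A=\partial_aM_2-\partial_bM_1=-\langle\psi\varphi'\rangle+\langle\varphi\psi'\rangle=2\langle\varphi^2\rangle>0.$$
By the implicit function theorem, there is a smooth $a(A,B)$ near the origin with $a(0,0)=0$ and $\mathcal A(a(A,B),B)=A$. Put
$$\Phi(A,B,z)=\Psi(a(A,B),B,z),\qquad\mu(A,B)=M_0(a(A,B),B).$$

Since $\Phi(0,0,z)=z$, part (a) holds for small $r$. The derivatives $\partial_A\Phi$ and $\partial_B\Phi$ are bounded and $\partial_z\Phi\ge1/2$, so $F$ is a noisy objective. The chain rule and (6) give
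$$\langle1/\partial_z\Phi\rangle=\mu,\qquad\langle\partial_A\Phi/\partial_z\Phi\rangle=0,\qquad\langle\partial_B\Phi/\partial_z\Phi\rangle=\mu A.$$
Substituting these into $V_0=\gamma\langle\nabla_xF/\partial_zF\rangle$ yields (5). ∎

The term $\nabla c$ in (5) reflects a change in the level of the scores. The term $A\nabla B$ can be positive on average even when $A$ and $B$ return to their starting values.

*Proof of Theorem 3.2.* Take $d=1$, $\delta=1$ and
$$A=r\cos2\pi x,\qquad B=r\sin2\pi x,\qquad c=-\frac{\pi r^2}2x-\frac{r^2}4\sin4\pi x.$$
Then $AB'=\pi r^2(1+\cos4\pi x)$, so $c'+AB'=\pi r^2/2$. The resulting noisy objective $F_*$ satisfies
$$F_*(x+1,z)=F_*(x,z)-\frac{\pi r^2}2,\qquad v_0:=\min_xV_0(x)>0. \tag{7}$$

Its local outcome curve is continuous and periodic in $x$, so Lemma 5.2 applies. Choose $\sigma$ small, and then choose a small constant $\eta$ in (4). By (2), the objective $f(x)=F_*(x,\omega(x))$ has $V\ge v_0/2$ everywhere. It also satisfies $f(x+1)=f(x)-\pi r^2/2$.

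Rescaling $x$ gives any desired $\sigma$. Multiplying $f$ by a positive constant leaves ranks unchanged and makes $f(x)+x$ periodic. Finally, $V$ is bounded above and away from zero, so $m_t$ grows linearly. The score differs from $-m_t-\sigma Z$ by a bounded amount. ∎

*Proof of Corollary 3.3.* For truncation at rate $\beta$, Proposition 3.1 shows that $\sup\{y:P_\theta(Y\ge y)\ge\beta\}$ is a suitable functional. For any other weighting, a trajectory in Theorem 3.2 passes from a score distribution to a downward translate of it, which contradicts (b). ∎

### 6.2 General Vector Fields

Formula (5) offers only three scalar functions, while a vector field has $d$ coordinates. Three nevertheless suffice for uniform approximation. We deduce this from the following case of the holonomic approximation theorem, for $1$-jets of functions.

**Theorem 6.2 (Eliashberg and Mishachev [6, Theorem 3.1.1]).** *Let $\Sigma\subset\mathbb R^d$ be a compact polyhedron of positive codimension, let $u$ be a smooth vector field on $\mathbb R^d$, and let $\rho,\eta>0$. There are a diffeomorphism $T$ of $\mathbb R^d$ with $\sup|T(x)-x|\le\rho$, an open set $\mathcal U\supset T(\Sigma)$, and a smooth function $c$ on $\mathcal U$ such that $|c|\le\eta$ and $|\nabla c-u|\le\eta$ on $\mathcal U$.*

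**Lemma 6.3 (Three functions suffice).** *Let $K\subset\mathbb R^d$ be compact, let $u:K\to\mathbb R^d$ be continuous, and let $\eta>0$. There are $a,b,c\in C_c^\infty(\mathbb R^d)$ with $0\le a\le1$ and $|b|,|c|\le\eta$ such that*
$$|\nabla c+a\nabla b-u|\le\eta\quad\text{on }K.$$

*Proof.* At the cost of an error $\eta/2$ on $K$, we may assume that $u$ is smooth and compactly supported on $\mathbb R^d$. Take a cube containing the $1$-neighborhood of $K$, and divide it into cubical cells of diameter at most $\rho\le1$. Let $\Sigma$ be the union of their boundaries. Apply Theorem 6.2 with $\rho$ and $\eta/2$. After multiplying $c$ by a cutoff and shrinking $\mathcal U$, we may assume $c\in C_c^\infty(\mathbb R^d)$ and $|c|\le\eta/2$ everywhere.

The images $\mathcal W_i$ of the open cells under $T$ are disjoint open sets of diameter at most $3\rho$. Their union $\mathcal W$ contains the compact set $K\setminus\mathcal U$. Choose $x_i\in\mathcal W_i$, and define
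$$q(x)=u(x_i)\cdot(x-x_i)\qquad\text{for }x\in\mathcal W_i.$$
If $\rho$ is small enough, depending only on $u$ and $\eta$, then $|q|\le\eta/2$ and $|\nabla q-u|\le\eta/2$ on $\mathcal W$.

Choose $a\in C_c^\infty(\mathcal W)$ with values in $[0,1]$ and $a=1$ on $K\setminus\mathcal U$. Let $b$ be $q-c$ times a $[0,1]$-valued cutoff in $C_c^\infty(\mathcal W)$ that equals $1$ near the support of $a$. Then $|b|\le\eta$, and
$$\nabla c+a\nabla b=(1-a)\nabla c+a\nabla q.$$
A point of $K$ with $a<1$ lies in $\mathcal U$, and a point with $a>0$ lies in $\mathcal W$. On $K$, the right side is therefore a convex combination of vectors within $\eta/2$ of $u$. ∎

**Proposition 6.4 (The local drift is universal).** *Let $K,v,\varepsilon$ be as in Theorem 3.4, and let $f_1\in C_c^\infty(\mathbb R^d)$. Under Assumption 1, there are $\lambda>0$ and a noisy objective $F$, with $\Omega$ compactly supported, such that $|F(x,z)-f_1(x)|\le\varepsilon$ for $z\in[0,1]$ and $|\lambda V_0-v|\le\varepsilon/2$ on $K$.*

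*Proof.* Put $\delta=\varepsilon/4$ and $\lambda=\delta/\gamma$. Choose $r_1\in(0,r]$ so that
$$|\mu-1|\,\big(\max_K|v|+\varepsilon\big)\le\varepsilon/4\quad\text{on }[-r_1,r_1]^2.$$
Apply Lemma 6.3 to $u=v-\nabla f_1$, with $\eta=\min(\varepsilon/4,\delta r_1^2)$. Set
$$A=r_1a,\qquad B=\frac b{\delta r_1},\qquad F=f_1+c+\delta\,\Phi(A,B,z).$$
Then $|A|,|B|\le r_1$, and $|F-f_1|\le\eta+2\delta\le\varepsilon$ for $z\in[0,1]$. The gradient $\nabla_xF$ vanishes for $x$ outside a compact set. By (5),
$$\lambda V_0=\mu(A,B)\,(\nabla f_1+\nabla c+a\nabla b).$$
On $K$, the sum in parentheses is within $\varepsilon/4$ of $v$. The factor $\mu$ adds an error of at most $\varepsilon/4$. ∎

*Proof of Theorem 3.4.* Choose $f_1\in C_c^\infty$ equal to $f_0$ on the $1$-neighborhood of $K$. Take $F$ and $\lambda$ from Proposition 6.4. With $\omega$ from Lemma 5.3 for a constant $\eta$, put
$$f(x)=F(x,\omega(x_1))+f_0(x)-f_1(x).$$
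This function is smooth and within $\varepsilon$ of $f_0$.

Let $m\in K$ and $e_\sigma=\Pr(\sigma|Z|\ge1)$. Adding $f_0-f_1$ changes each tail $S_m(y)$ by at most $e_\sigma$. By Cauchy–Schwarz, it changes each $\partial_{m_j}S_m(y)$ by at most $\sqrt{e_\sigma}/\sigma$. Lemmas 5.3 and 5.1(c) therefore give
$$\limsup_{\eta\to0}\ \sup_{m\in K,\,\beta}|\Gamma_{m,j}(\beta)-\bar\Gamma_{m,j}(\beta)|\le2\sqrt{e_\sigma}/\sigma.$$
As $\sigma\to0$, the right side tends to zero, and $\bar\Gamma\to\Omega$ uniformly by Lemma 5.2. So for every sufficiently small $\sigma$ we can choose $\eta$ with $\lambda|\Gamma_m(\beta)-\Omega(m,\beta)|\le\varepsilon/2$ on $K\times[0,1]$. Integrating against $\nu$ and using Proposition 6.4 completes the proof. ∎

## 7 Conclusion and Future Work

Every rank weighting averages one outcome curve over a set of selection rates. If that set is a single point, a quantile never gets worse. Otherwise the scores can decline without bound, and a small change in the objective can produce any motion on a compact set. A guarantee for graded weights or a fixed finite population must therefore assume something about the objective.

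Two questions remain. The first is quantitative: how fast can a population decline, given its size and a bound on the slope of the perturbation? The second concerns covariance adaptation. We have shown that it permits unbounded decline, but we have not characterized the joint motions of mean and covariance that can occur.

## A Proof of Lemma 5.3

We define $\omega$ separately on each interval $[j,j+1]$, $j\in\mathbb Z$. Let $\eta_j$ be the minimum of $\eta$ on this interval. The function $G^{-1}$ is smooth on $(0,1)$. Multiply it by a $[0,1]$-valued cutoff in $C_c^\infty(0,1)$ that equals $1$ outside a set of measure at most $\eta_j/2$, and extend the product to a $1$-periodic function $\omega_j$. Put $\omega(t)=\omega_j(k_jt)$ on $[j,j+1]$, for a large integer $k_j\ge1/\eta_j$. The pieces vanish near the integers, so $\omega$ is smooth. For constant $\eta$, we use the same piece on every interval.

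Fix $y$ and $x_2,\dots,x_d$, and let $x_1$ range over one period $J\subset[j,j+1]$, of length $1/k_j$. Since $\nabla_x\zeta$ is bounded, the values of $\zeta(x,y)$ lie in an interval $[\zeta_-,\zeta_+]$ of length $O(1/k_j)$. The constant depends only on $F$.

We have $f(x)>y$ exactly when $\omega(x_1)>\zeta(x,y)$. The fraction of $J$ on which this happens lies between $1-G(\zeta_+)-\eta_j/2$ and $1-G(\zeta_-)+\eta_j/2$. Meanwhile, $s(x,y)$ lies between $1-G(\zeta_+)$ and $1-G(\zeta_-)$. For large $k_j$, the error $e=\mathbf 1\{f>y\}-s(\cdot,y)$ thus satisfies $|\int_Je\,dx_1|\le\eta_j|J|$.

Let $\chi_J$ be the average of $\chi$ over $J$. Since $|e|\le1$,
$$\Big|\int_Je\chi\Big|\le|\chi_J|\,\Big|\int_Je\Big|+\int_J|\chi-\chi_J|\le\eta_j\int_J|\chi|+|J|\int_J|\partial_1\chi|.$$
Now use $|J|\le\eta_j$, sum over all periods, and integrate over $x_2,\dots,x_d$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

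Sorting by score with random tie-breaking is the same as sorting the independent uniform ranks $R_1,\dots,R_n$. Given $R_1=u$, the position of $X_1$ is $1+\mathrm{Bin}(n-1,u)$. The expected update is therefore the drift of
$$w(u)=n\,\mathbb E\,w_{1+\mathrm{Bin}(n-1,u)}.$$
For $u\in(0,1)$,
$$-w'(u)=n(n-1)\sum_{i=1}^{n-1}(w_i-w_{i+1})\binom{n-2}{i-1}u^{i-1}(1-u)^{n-1-i}>0.$$
So $\nu$ has a positive density, and Assumption 1 holds.

Take $f$ from Theorem 3.2 for this weighting. Given the past, the increment $m_{t+1}-m_t$ has mean at least a positive constant and a bounded second moment. The strong law for martingales gives $\liminf m_t/t>0$ almost surely. The claim follows because $f(x)+x$ is bounded. ∎

### B.2 Proof of Proposition 4.2

We stretch the objective $F_*$ of (7) logarithmically. In this proof, $s_*$, $\Omega$ and $V_0$ refer to $F_*$. Put $k=\partial_xF_*/\partial_zF_*$. Differentiating $\partial_xs_*=g(\zeta)k(x,\zeta)$ once more gives
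$$\partial_x^2s_*=\Omega_2(x,s_*),\qquad\Omega_2(x,\beta)=\big[g\,\partial_xk-k\,\partial_z(gk)\big](x,z_\beta).$$
Like $\Omega$, the function $\Omega_2$ is continuous and periodic in $x$. Define
$$W_0(x)=\int\Omega_2(x,\beta)\,\nu(d\beta),\qquad M=1+\frac{2\max|W_0|}{v_0},\qquad\kappa(x)=\frac{\log(1+x^2)}{2M}.$$
The noisy objective $F(x,z)=F_*(\kappa(x),z)$ has local tail $s(x,y)=s_*(\kappa(x),y)$. Hence
$$\partial_xs=\kappa'\,\Omega(\kappa,s),\qquad\partial_x^2s=(\kappa')^2\,\Omega_2(\kappa,s)+\kappa''\,\Omega(\kappa,s). \tag{8}$$
All limits below are as $m\to\infty$, uniformly over $m^{-2}\le C\le1$ and $\beta\in(0,1)$.

*The noisy drift.* Let $X\sim N(m,C)$, and choose $y$ with $\mathbb E\,s(X,y)=\beta$. By Lemma 5.1(a) and the heat equation, the two coordinates of the outcome curve at $\beta$ are $\mathbb E\,\partial_xs(X,y)$ and $\frac12\mathbb E\,\partial_x^2s(X,y)$.

The event $|X-m|>\sqrt m$ has probability at most $2e^{-m/2}$, and the functions in (8) are bounded. Outside this event, we have uniformly
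$$\kappa(X)-\kappa(m)\to0,\qquad Mm\,\kappa'(X)\to1,\qquad Mm^2\kappa''(X)\to-1.$$
Since $s_*$ is Lipschitz in its first argument, also $s(X,y)-\beta\to0$ there. Taking expectations in (8) and integrating against $\nu$ gives
$$V_m=\frac{V_0(\kappa(m))+o(1)}{Mm},\qquad2V_C=\frac{W_0(\kappa(m))-MV_0(\kappa(m))+o(1)}{M^2m^2}. \tag{9}$$

*Removing the noise.* Apply Lemma 5.3 with $\eta(x)=e^{-x}$ to obtain $f$. For $0\le i\le3$, the Gaussian density satisfies
$$\int e^{-x}\,|\partial_x^ip_{m,C}(x)|\,dx=O(e^{-m}C^{-i/2})=O(m^ie^{-m}).$$
The Fisher entries are $I_{mm}=1/C\le m^2$ and $I_{CC}=1/(2C^2)\le m^4$. By Lemma 5.1(c), the outcome curves of $f$ and $F$ differ by $O(m^3e^{-m/2})$. So (9) also holds for $f$.

*The trajectories.* Choose $m_*$ large, and consider the region $m>m_*$, $m^{-2}<C<1$. There, (9) gives $V_m\ge v_0/(2Mm)$ and
$$\frac{d\log C}{d\log m}=\frac{2mV_C}{V_m}=-1+\frac{W_0(\kappa(m))}{MV_0(\kappa(m))}+o(1)\in(-2,0).$$
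Thus $m$ increases, $C$ decreases and $m^2C$ increases, so a trajectory never leaves the region. The speed $\dot m=CV_m$ is bounded above and is at least $v_0/(2Mm^3)$. The trajectory therefore exists for all positive time, and $m_t\to\infty$.

Finally, (7) gives $f(x)=-\varrho\log(1+x^2)+O(1)$, with $\varrho=\pi r^2/(4M)$. The cost $\ell=e^{-f/\varrho}$ satisfies the stated bounds, and $-\ell$ induces the same ranks as $f$. ∎

### B.3 Proof of Proposition 4.3

Choose $f_1\in C_c^\infty$ equal to $f_0$ on $[0,1]^d$. Apply Proposition 6.4 to the field with coordinates $v_j(p)/(p_j(1-p_j))$, obtaining $F$ and $\lambda_0$. First give the string $x$ the noisy score $F(\bar x,\xi)$.

Let bit $i$ lie in block $j$. Let $\tilde X$ be the vector of block averages after bit $i$ is replaced by an independent uniform variable on $[0,1]$. The derivative of a tail in $\theta_i$ is the difference between its values given $X_i=1$ and given $X_i=0$. By (3),
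$$N\,\partial_{\theta_i}\bar S_\theta(y)=\mathbb E\,\Omega_j\big(\tilde X,s(\tilde X,y)\big).$$
At $\theta(p)$, both $\mathbb E|\bar X-p|$ and $\mathbb E|\tilde X-p|$ are $O(N^{-1/2})$. Choose $y$ with $\bar S_\theta(y)=\beta$. Since $s(\cdot,y)$ is Lipschitz, $\mathbb E|s(\tilde X,y)-\beta|=O(N^{-1/2})$. Hence $N\bar\Gamma_{\theta(p),i}(\beta)\to\Omega_j(p,\beta)$ uniformly as $N\to\infty$.

Fix a large $N$. Add auxiliary bits $t_0,\dots,t_k$, and define $f$ by replacing $\xi$ with
$$G^{-1}\Big(2^{-k-1}+\sum_{l=1}^k2^{-l}\,(t_l\oplus t_0)\Big).$$
Under $\theta(p)$, this variable has a distribution function within $2^{-k}$ of $G$. Each tail changes by at most $2^{-k}$, and its derivative in $\theta_i$ changes by at most $2^{1-k}$. By Lemma 5.1(c), the change in $V_i$ tends to zero uniformly on $K$ as $k\to\infty$.

Flipping all the auxiliary bits preserves both $f$ and $P_{\theta(p)}$, and negates their coordinates of $h_\theta$. Their drift is therefore zero. Bits in the same block have equal drift by symmetry. So the vector field is tangent to $\{\theta(p)\}$, with $\dot p_j=p_j(1-p_j)V_i$. Taking $\lambda=N\lambda_0$, with $N$ and then $k$ sufficiently large, gives the claim. ∎
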